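# EXACT RISK OF DISTRIBUTED SUFFICIENT DIMENSION REDUCTION FOR HETEROGENEOUS ROTATION-INVARIANT NODES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several nodes share a central subspace of fixed dimension in $\mathbb R^p$. Each may hold a number of observations proportional to $p$ and may send $o(p^2)$ bits. The local models can differ and need not be log-concave. We assume that each is rotation invariant, has a Lipschitz log-likelihood, and has a deterministic limiting risk curve. For fixed numbers of nodes and rounds, a matrix recursion in these curves bounds the risk of every protocol from below, with no limit on computation. Messages of $O(p\log p)$ bits attain the bound whenever the recursion visits only regular points of the curves. This holds for all but countably many positive strengths of a public pilot estimate. For one round, under additional smoothness and nondegeneracy conditions, the bound extends with its leading constant to polynomially many nodes of finitely many types. If each node can attain its local bound up to a choice of basis, a weighted average of local projection matrices is then asymptotically minimax.

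**Key words and phrases:** Communication constraints, distributed estimation, heterogeneity, minimax risk, sufficient dimension reduction.

## 1. Introduction

Collaborative studies often consist of batches whose sizes are comparable to the number of variables. The American Gut data analyzed by Xu, Zhu and Fan (2022) have $p=215$ and 27 batches of between 106 and 631 subjects. A batch of this size cannot estimate a direction accurately, yet its likelihood is already a complicated function. If a node can afford to send a few $p$-vectors but not a $p\times p$ matrix, what should it send, and how much accuracy is lost?

Xu, Zhu and Fan (2022) let each node estimate the central subspace, for instance by sliced inverse regression (Li (1991)). The server averages the projection matrices, as in Fan et al. (2019). That paper and its successors (Cui et al. (2023); Zhu, Xu and Zhu (2025); Li et al. (2026)) establish rates for particular procedures. Lower bounds for arbitrary protocols give orders of magnitude (Braverman et al. (2016); Barnes, Han and Özgür (2020); Dudeja and Hsu (2024)), including a quadratic barrier for linear problems (Dagan, Kur and Shamir (2019)).

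Exact constants are known for particular distributed estimators (Zhu, Pilgrim and Baron (2017); Dobriban and Sheng (2020)) and for the best first-order method (Celentano, Montanari and Wu (2020); Montanari and Wu (2022); Troiani et al. (2024)). These do not settle our question. A node with order $p$ observations may compute its exact posterior, which can be far more accurate than a first-order method (Barbier et al. (2019)).

We consider $m$ nodes with independent data sets $D_1,\dots,D_m$. The motivating case is
$$F_j(Y\mid \mathbf x)=F_j(Y\mid B^{\mathrm T}\mathbf x),\qquad j=1,\dots,m, \tag{1.1}$$
where $B\in\mathbb R^{p\times d}$ has orthonormal columns. More generally, $D_j$ may have any density $K_j(\cdot\mid B)$ satisfying the invariance, Lipschitz and convergence conditions of Section 2. The loss is the squared Frobenius distance between the projections onto $\mathrm{span}(B)$ and onto its $d$-dimensional estimate.

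Let $M_j(\Lambda)$ be the limiting error matrix of node $j$ when it works alone but also sees a Gaussian observation of $B$ with precision $\Lambda$. Put
$$\Phi_j(\Lambda)=M_j(\Lambda)^{-1}-I_d-\Lambda . \tag{1.2}$$
Each round replaces the precision contributed by node $j$ with $\Phi_j$ evaluated at the total precision contributed by the others. For fixed numbers of nodes and rounds, we prove that no protocol with $o(p^2)$-bit messages improves on this recursion. When the recursion visits only regular points of the curves, one $p\times d$ matrix per node and round attains it. The limiting minimax risk is then the same for every budget $p\log p\ll b\ll p^2$.

For one round, under Conditions (C1)–(C5) below, we obtain the exact leading constant for polynomially many nodes of finitely many types that are informative on average. The optimal server uses a weighted version of the aggregation of Xu, Zhu and Fan (2022). When $d=1$, the best squared correlation $q$ and the best local squared correlations $q_j$ satisfy
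$$\frac{q}{1-q}\sim\sum_{j=1}^m\frac{q_j}{1-q_j}. \tag{1.3}$$

The recursion is that of expectation propagation (Minka (2001); Vehtari et al. (2020)). Our analysis of it borrows the conditioning idea of Rangan, Schniter and Fletcher (2019), but it does not need Lipschitz posterior means. The main contribution is the converse. We show that, given a record of successive local posterior means, any short transcript carries only $o(p)$ further nats about $B$. The proof makes many posterior draws compete for the same message. It then converts a transport bound into an information bound, in the manner of Polyanskiy and Wu (2016).

## 2. Distributed Estimation

Throughout, $d$ is fixed and $p\to\infty$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\preceq$ for the Loewner order, and $I(\cdot\,;\cdot)$ for mutual information. The projection onto a subspace or column space is $P$ with a subscript, and $P^\perp=I_p-P$. The relation $X\approx X'$ means $E\|X-X'\|^2\to0$. The letter $Z$ denotes a standard Gaussian $p\times d$ matrix. In Bayesian statements, $B$ is uniform on $\mathbb B=\{B:B^{\mathrm T}B=I_d\}$.

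A *side observation with precision* $\Lambda\succeq0$ is
$$H=B\Lambda+p^{-1/2}Z\Lambda^{1/2},$$
with independent noise $Z$. Its likelihood is proportional to $\exp(p\langle B,H\rangle)$. The sum of independent side observations is therefore sufficient for them, and their precisions add. With $\bar B=E(B\mid D_j,H)$, define
$$M_{j,p}(\Lambda)=E\{(B-\bar B)^{\mathrm T}(B-\bar B)\},\qquad 
\Psi_{j,p}(\Lambda)=p^{-1}\log\int_{\mathbb B}K_j(D_j\mid B')e^{p\langle B',H\rangle}dB' .$$
The local models are subject to three conditions.

**(C1)** The orthogonal group acts on the sample space of $D_j$ and preserves the dominating measure, and $K_j(OD\mid OB)=K_j(D\mid B)$.

**(C2)** The map $B\mapsto p^{-1}\log K_j(D_j\mid B)$ is $c_0$-Lipschitz, outside an event whose probability is $O(p^{-k})$ for every $k$.

**(C3)** The functions $M_{j,p}$ converge on a dense set of positive definite matrices. For each $\Lambda$, $\Psi_{j,p}(\Lambda)$ differs from a nonrandom sequence by $o_P(1)$.

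In (1.1), the group acts by rotating the covariates. The first part of (C3) always holds along a subsequence. Section 3 verifies the remaining requirements for multi-index models.

The functions $M_{j,p}$ are nonincreasing. For $\Lambda\succeq0$, let $M_j(\Lambda)$ be the limit of $\lim_pM_{j,p}(\Lambda')$ as $\Lambda'\succ\Lambda$ tends to $\Lambda$ within the dense set. Then $M_j$ is nonincreasing and continuous from above. Section S1 shows that $M_j\succ0$ and that $\Phi_j$ is nonnegative and nondecreasing. We call $\Lambda$ *regular* for node $j$ in either of two cases:

- $\Lambda\succ0$ and $M_j$ is continuous at $\Lambda$;
- $\Lambda=0$ and $M_{j,p}(0)\to M_j(0)$.

A *protocol* has $r$ rounds. In each round, every node sends $b$ bits that depend on its own data, on shared randomness, and on all messages of earlier rounds. Computation and broadcasts by the server are free. All parties may also see a *pilot* $H^0$, which is a side observation with precision $\delta I_d$. The value $\delta=0$ means that there is no pilot. Let $\mathcal R_r(\delta)$ be the minimax risk over all such protocols and all $B\in\mathbb B$.

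### 2.1. Case I: A fixed number of nodes and several rounds

Starting from $\Lambda_j^0=0$, define
$$\Gamma^t=\delta I_d+\sum_{k=1}^m\Lambda_k^t,\qquad \Gamma_j^t=\Gamma^t-\Lambda_j^t,\qquad \Lambda_j^{t+1}=\Phi_j(\Gamma_j^t). \tag{2.1}$$
The increments $\Delta_j^{t}=\Lambda_j^{t}-\Lambda_j^{t-1}$ are nonnegative. Let $\Pi_j^t$ be the projection onto the range of $\Delta_j^t$. The algorithm uses noise levels $\eta_t\ge1/p$ that tend to zero.

**Algorithm 1.** Start with the public record $\mathcal V_0=H^0$. Repeat Steps 1–3 for $t=0,\dots,r-1$.

1. Node $j$ sends $A_j^{t+1}=E(B\mid D_j,\mathcal V_t)$.
2. With a fresh $Z$ for each node, the server forms
$$V_j^{t+1}=\{A_j^{t+1}M_j(\Gamma_j^t)^{-1}-H^t+\eta_{t+1}p^{-1/2}Z\}\Pi_j^{t+1}.$$
3. The server appends these matrices to $\mathcal V_t$ to obtain $\mathcal V_{t+1}$, and sets $H^{t+1}=H^t+\sum_jV_j^{t+1}$.
4. After the last round, report any $d$-dimensional subspace containing the columns of $H^r$.

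Rounding the entries of $A_j^{t+1}$ to multiples of $p^{-3}$ changes the law of the record by $o(1)$ in total variation. Hence $O(p\log p)$ bits per message suffice.

### 2.2. Case II: Many nodes and one round

Here $r=1$ and $\delta=0$, and $m$ may grow polynomially in $p$. Each node follows one of finitely many sequences of local models. We assume that, for some $c>0$,
$$\Lambda_*:=\sum_{j=1}^m\Phi_j(0)\succeq c\,mI_d .$$
The lower bound also uses (C4), and the upper bound uses (C5).

**(C4)** Outside an event as in (C2), $\log K_j(D_j\mid\cdot)$ is twice continuously differentiable, and the score $G_j=p^{-1}P_B^\perp\nabla_B\log K_j(D_j\mid B)$ is $c_0$-Lipschitz in $B$.

**(C5)** Node $j$ has an estimate $\widehat B_j(D_j)\in\mathbb R^{p\times d}$ with $\widehat B_j(OD)=O\widehat B_j(D)$. For some orthogonal $d\times d$ matrix $R_j$, possibly depending on $(B,D_j)$, both $B^{\mathrm T}\widehat B_jR_j$ and $(\widehat B_jR_j)^{\mathrm T}\widehat B_jR_j$ converge in probability to $I_d-M_j(0)$.

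Condition (C5) says that the local bound is attainable up to a choice of basis. By Lemma S1, the posterior mean satisfies it when $0$ is regular. Let $q_{j,1}\ge q_{j,2}\ge\cdots$ be the positive eigenvalues of $I_d-M_j(0)$.

**Algorithm 2.**

1. Node $j$ sends the leading left singular vectors $\widehat\beta_{j,l}$ of $\widehat B_j$, one for each $q_{j,l}$.
2. The server forms $\widehat T=\sum_{j,l}(1-q_{j,l})^{-1}\widehat\beta_{j,l}\widehat\beta_{j,l}^{\mathrm T}$.
3. Report the span of the top $d$ eigenvectors of $\widehat T$.

### 2.3. The exact risks

We treat Case I first. Lemma 1 describes Algorithm 1, and Lemma 2 shows that its record makes every other short transcript asymptotically redundant. In both, we assume (C1)–(C3), fix $m$ and $r$, and suppose that $\Gamma_j^t$ is regular for node $j$, for all $j$ and all $t<r$.

**Lemma 1.** *If each $\eta_t$ tends to zero slowly enough, given its predecessors, then there are independent side observations $W_j^t$ with precisions $\Delta_j^t$ such that $V_j^t\approx W_j^t$ for all $j$ and all $t\le r$.*

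**Lemma 2.** *Let $\tau_r$ be the transcript of a deterministic protocol with $b=o(p^2)$. Run Algorithm 1 on the same data. If the $\eta_t$ tend to zero slowly enough, then $I(B;\tau_r\mid\mathcal V_r)=o(p)$.*

**Theorem 1.** *Assume (C1)–(C3). Fix $m$, $r$ and $\delta\ge0$, and let $b=o(p^2)$. Then*
$$\liminf_{p\to\infty}\mathcal R_r(\delta)\ \ge\ 2\,\mathrm{tr}\{(I_d+\Gamma^r)^{-1}\}.$$
*Suppose also that $b/(p\log p)\to\infty$ and that $\Gamma_j^t$ is regular for node $j$, for all $j$ and all $t<r$. Then $\mathcal R_r(\delta)$ converges to this bound, and Algorithm 1 attains it. The regularity requirement holds for all but countably many $\delta>0$.*

The curves $M_j$ may have jumps, as happens when a local problem has a phase transition. Equality can fail to follow only when the recursion lands on an irregular point.

In Case II the risk tends to zero as $m$ grows, so an additive $o(1)$ error is too coarse. We work with Fisher information instead.

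**Lemma 3.** *Assume (C1)–(C4) and that $0$ is regular for node $j$. Let $\mu$ be a function of $D_j$ with $o(p^2)$ bits, and let $\bar G_j=E(G_j\mid B,\mu)$. Then $E(\bar G_j^{\mathrm T}\bar G_j)\preceq\Phi_j(0)+o(1)I_d$.*

**Lemma 4.** *In the setting of Section 2.2, assume (C1)–(C3) and (C5). Then Algorithm 2, with $O(p\log p)$ bits per node, has risk at most $\{2+o(1)\}\mathrm{tr}\{(I_d+\Lambda_*)^{-1}\}$.*

**Theorem 2.** *In the setting of Section 2.2, assume (C1)–(C4) and $b=o(p^2)$. Then*
$$\mathcal R_1(0)\ \ge\ \{2-o(1)\}\,\mathrm{tr}\{(I_d+\Lambda_*)^{-1}\}.$$
*If (C5) also holds and $b/(p\log p)\to\infty$, then the two sides are asymptotically equivalent, and Algorithm 2 is asymptotically minimax.*

For $d=1$, the risk is $2(1-q)$ and $\Phi_j(0)=q_j/(1-q_j)$, which gives (1.3). If the $q_{j,l}$ are all equal, Step 2 is the unweighted aggregation of Xu, Zhu and Fan (2022), applied to optimal local estimates.

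## 3. Examples

**Example 1.** Let node $j$ hold $n_j=O(p)$ independent observations from (1.1). Let $\mathbf x$ be spherically symmetric with bounded sub-Gaussian norm. Let $Y$ have a conditional density $f_j(y\mid z)$ whose logarithm has bounded, continuous first and second derivatives in $z$. The covariate laws and the links may differ across nodes.

Take $K_j=\prod_if_j(Y_i\mid B^{\mathrm T}\mathbf x_i)/f_j(Y_i\mid0)$. Condition (C1) is immediate. Conditions (C2) and (C4) hold because the design matrix has operator norm $O(p^{1/2})$ with probability $1-e^{-cp}$.

For (C3), fix $B$, which does not affect the law of $\Psi_{j,p}$. Deleting observation $i$ changes $p\Psi_{j,p}$ by at most $\log\int\exp(C\|B'^{\mathrm T}\mathbf x_i\|)\,\pi_{-i}(dB')$, where $\pi_{-i}$ is the posterior without that observation. This quantity has a bounded second moment, because $\mathbf x_i$ is independent of $\pi_{-i}$. The Efron–Stein and Gaussian Poincaré inequalities give $\mathrm{var}(\Psi_{j,p})=O(1/p)$. Thus (C1)–(C4) hold along a subsequence of any sequence.

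Now suppose that $\mathbf x$ is standard normal, $f_j$ is fixed, $n_j=\lfloor\alpha p\rfloor$, and the sliced inverse regression matrix $\mathrm{cov}\{E(B^{\mathrm T}\mathbf x\mid Y)\}$ is nonsingular. Section S6 shows that, along a subsequence, $0$ is regular for all but countably many $\alpha$. For such $\alpha$, (C5) holds and Theorem 2 gives the exact risk.

**Example 2.** The restriction $b=o(p^2)$ is sharp up to a logarithmic factor. Let $d=1$ and $Y=\cos(\beta^{\mathrm T}\mathbf x)+\varepsilon$, with standard normal $\mathbf x$, logistic $\varepsilon$ and $n=\lfloor\alpha p\rfloor$. Let $\chi<\infty$ be the $\chi^2$-divergence of the law of $(\beta^{\mathrm T}\mathbf x,Y)$ from the product of its marginals, and take $\alpha\le1/(4\chi)$.

Give a node a side observation with precision $\lambda$. Let $L_\beta$ be the likelihood ratio against the law $P_0$ under which $Y$ is independent of $\mathbf x$ and $H$ is pure noise. Since the link is even, its Hermite expansion gives
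$$E_0L_\beta L_{\beta'}\le\exp(n\chi u^2+p\lambda u),\qquad u=\beta^{\mathrm T}\beta'.$$
Also, $\int L_\beta\,d\beta\ge1/p$ with probability at least $1-1/p$. Two posterior draws therefore satisfy
$$\mathrm{pr}(|u|>8\lambda)\le p^{-1}+Cp^{3/2}\int_{8\lambda<|u|\le1}e^{-pu^2/4+p\lambda|u|}du\to0 .$$
Hence $M_j(0)=1$, and the recursion stays at zero. By Theorem 1, applied along subsequences, $\mathcal R_r(0)\to2$ for all fixed $m$ and $r$. This is the risk of a random guess.

With $O(p^2\log p)$ bits, each node can instead send $\sum_ig(Y_i)(\mathbf x_i\mathbf x_i^{\mathrm T}-I_p)$, where $g$ is bounded and $E[g(Y)\{(\beta^{\mathrm T}\mathbf x)^2-1\}]>0$. By standard matrix concentration, the top eigenvector of the total has risk $O\{1/(m\alpha)\}$.

## 4. Conclusion

Under the conditions above, the best distributed risk is determined by what each node could achieve alone with Gaussian side information. Longer messages do not help until they are about as large as a $p\times p$ matrix.

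Several questions remain open. The number of rounds is fixed in our converse. We do not prove equality at irregular points, except in the one-round case under (C5). Rotation invariance is essential to the proofs. It makes the local errors average to zero, so our results do not remove the bias term of Xu, Zhu and Fan (2022) for general designs. Finally, the optimal protocols use the local models and their Bayes estimates, and we make no claim that these can be computed in polynomial time.

## Supplementary Material

### S1. Preliminaries

The set on which the bounds in (C2) or (C4) fail is rotation invariant. On that set, replace $K_j(D\mid B)$ by its average over $B$. This changes each law by $O(p^{-k})$ in total variation, and it preserves (C1), (C3) and $M_j$. We may therefore assume that the bounds always hold. For lower bounds, we fix the shared randomness and bound the Bayes risk.

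Write $\mathrm{mmse}(B\mid X)=E\|B-E(B\mid X)\|^2$, and let $d_W$ be the 1-Wasserstein distance. The random matrices compared below have bounded moments of all orders, so convergence in probability implies $\approx$. We use four standard facts.

**(F1)** If $H_s$ is a side observation with precision $sI_d$ whose noise is independent of $(B,X)$, then $I(B;H_\epsilon\mid X)=(p/2)\int_0^\epsilon\mathrm{mmse}(B\mid X,H_s)\,ds$ (Guo, Shamai and Verdú (2005)).

**(F2)** The Donsker–Varadhan inequality gives $Ef(X,X')\le I(X;X')+\log\sup_{x'}Ee^{f(X,x')}$.

**(F3)** Let $\nu$ be the law of $RU$, where $U$ is fixed and $R$ is Haar on $SO(k)$. Then $d_W(\nu',\nu)\le C\|U\|\{\mathrm{KL}(\nu'\|\nu)/k\}^{1/2}$ for every $\nu'$. This is the dual form of concentration on $SO(k)$ (Meckes (2019, Chapter 5)).

**(F4)** Suppose that $U$ has boundedly many columns, all in a subspace of codimension $o(p)$, and that its law is invariant under rotations of that subspace. By polar decomposition, there is a coupling with $U\approx p^{-1/2}Z(U^{\mathrm T}U)^{1/2}$, where $Z$ is standard Gaussian of the same shape.

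By (C2), $I(B;D_j,H)=O(p)$. A spherical cap of radius $\epsilon$ has measure at most $(C\epsilon)^{p-1}$, so Fano's inequality bounds $M_{j,p}(\Lambda)$ below by a positive multiple of $I_d$.

Let $M=M_{j,p}(\Lambda)$, and let $H'$ be a further side observation with precision $\Delta$. The estimate $\bar B+(H'-\bar B\Delta)(M^{-1}+\Delta)^{-1}$ has error matrix $(M^{-1}+\Delta)^{-1}$. Thus $M_{j,p}(\Lambda)^{-1}-\Lambda$ is nondecreasing, and it is at least $I_d$ at zero. The stated properties of $\Phi_j$ follow.

### S2. A single node

**Lemma S1.** *Let $\Lambda$ be regular for node $j$, and write $D=D_j$ and $M=M_j(\Lambda)$. Let $H$ be a side observation with precision $\Lambda$ whose noise is independent of $(B,D)$. Let $X=(D,X')$, where $I(B;X'\mid D,H)=o(p)$ and some function $H'$ of $X$ satisfies $H'\approx H$. Then $A=E(B\mid X)$ has the following properties.*

(a) *$P_{\mathcal L}(B-A)\approx0$ for every random subspace $\mathcal L$ of dimension $o(p)$ with $I(B;\mathcal L\mid X)=o(p)$.*

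(b) *$A^{\mathrm T}A\approx B^{\mathrm T}A\approx I_d-M$.*

*Proof.* **Step 1: a little extra information does not help.** Let $I(B;J\mid D,H)=o(p)$, and let $H_\epsilon$ be a fresh side observation with precision $\epsilon I_d$. By (F1) and the chain rule,
$$\tfrac{\epsilon p}{2}\,\mathrm{mmse}(B\mid D,H,H_\epsilon)\le I(B;H_\epsilon\mid D,H)\le o(p)+\tfrac{\epsilon p}{2}\,\mathrm{mmse}(B\mid D,H,J).$$
Letting $p\to\infty$ and then $\epsilon\to0$ gives
$$\mathrm{mmse}(B\mid D,H,J)\ge\mathrm{tr}M-o(1). \tag{S.1}$$

**Step 2: a small perturbation does not hurt.** We show that
$$\mathrm{mmse}(B\mid X)\le\mathrm{tr}M+o(1). \tag{S.2}$$
For $\Lambda=0$ this follows from regularity. Let $\Lambda\succ0$ and fix a small $\epsilon$. With $N=\{\epsilon(1-\epsilon)/p\}^{1/2}Z\Lambda^{1/2}$, the matrices $H_1=(1-\epsilon)H+N$ and $H_2=\epsilon H-N$ are independent side observations with precisions $(1-\epsilon)\Lambda$ and $\epsilon\Lambda$. Split $H_1$ again in the same way, and call its larger part $H_3$. We call $E(B\mid D,H_3)$ the ideal candidate.

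Choose $\gamma\to0$ with $\gamma p\to\infty$ and $\mathrm{pr}(\|H-H'\|>\gamma)\to0$. Apply the same operations to $H'$, with the same $N$, and repeat the second split $\lceil e^{\gamma p}\rceil$ times independently. This gives a list of actual candidates.

Condition on everything except the noise of the second split, and suppose that $\|H-H'\|\le\gamma$. The inputs of an ideal and an actual candidate are Gaussian with equal covariances and squared Mahalanobis distance $O(\gamma^2p)$. By Cauchy–Schwarz, the probabilities $\pi$ and $\pi'$ of any event under these two laws satisfy
$$\pi^2\le e^{C\gamma^2p}\pi',\qquad \pi'^2\le e^{C\gamma^2p}\pi. \tag{S.3}$$
The loss is bounded, so the ideal candidate's loss is at most its conditional mean plus $\epsilon$ with probability at least $c\epsilon$. By (S.3), the list contains such a candidate with probability tending to one.

It remains to select from the list. Write $H_2(\epsilon\Lambda)^{-1}=B+\xi$. The ideal candidate $C_0$ is bounded and independent of $\xi$, so $\mathrm{pr}(|\langle C_0,\xi\rangle|>\epsilon)\le e^{-2c_1p}$. With probability tending to one, the conditional probability of this event is at most $e^{-c_1p}$. By (S.3) and a union bound, every actual candidate $C'$ then has $|\langle C',\xi\rangle|\le\epsilon$ with probability tending to one.

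Select the candidate that minimizes $\|C'\|^2-2\langle C',H_2'(\epsilon\Lambda)^{-1}\rangle$, where $H_2'=\epsilon H'-N$. Its risk is at most $\mathrm{tr}M_{j,p}\{(1-\epsilon)^2\Lambda\}+5\epsilon+o(1)$. Continuity at $\Lambda$ gives (S.2).

**Step 3: proof of (a).** We may take $\mathcal L$ to be conditionally independent of $H$ given $(B,X)$. Then $I(B;\mathcal L\mid X,H)=o(p)$. Given $\mathcal L$, describing $P_{\mathcal L}(B-A)$ to accuracy $\epsilon$ takes $o(p)$ bits. Adding this description to $A$ reduces the risk by at least $E\|P_{\mathcal L}(B-A)\|^2-\epsilon^2$. By (S.1) and (S.2), the reduction is $o(1)$.

**Step 4: proof of (b).** Both $A$ and $\bar B=E(B\mid D,H)$ have risk within $o(1)$ of $\mathrm{mmse}(B\mid X,H)$. Hence $A\approx\bar B$.

Fix a unit vector $e\in\mathbb R^d$. Observe in addition $h_u=uBe+p^{-1/2}w_u$, where $w$ is a Brownian motion in $\mathbb R^p$, and let $a_u$ be the resulting posterior mean of $Be$. Itô's formula and the innovations representation of $h$ give
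$$\Psi_{j,p}(\Lambda+see^{\mathrm T})-\Psi_{j,p}(\Lambda)=\tfrac12\int_0^s(1+\|a_u\|^2)\,du+O_P(p^{-1/2}).$$
By (C3), the bounded variable $s^{-1}\int_0^s\|a_u\|^2du$ has vanishing variance. By regularity, $\limsup_p\sup_{u\le s}E\|a_u-a_0\|^2\to0$ as $s\to0$. Thus $\|\bar Be\|^2$ concentrates at its mean, which tends to $1-e^{\mathrm T}Me$. Polarization gives the limit of $A^{\mathrm T}A$. Part (a) with $\mathcal L=\mathrm{span}(A)$ gives the limit of $B^{\mathrm T}A$. ∎

### S3. Proof of Lemma 1

Each $V_k^s$ is generated from $(D_k,\mathcal V_{s-1})$, and the algorithm commutes with rotations. Given $(B,\mathcal V_t)$, the data sets are therefore independent, and their laws are invariant under rotations that fix $B$ and $\mathcal V_t$.

We construct $W_k^s$ by induction so that:

1. $V_k^s\approx W_k^s$.
2. $W_k^s$ is generated from $(B,\mathcal V_{s-1},V_k^s)$ with fresh randomness. Given $(B,\mathcal V_{s-1})$, it is a side observation with precision $\Delta_k^s$.
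3. Given $(B,\mathcal V_{s-1},W_k^s)$, the law of $V_k^s$ has expected KL divergence $o(p)$ from that of $W_k^s+\eta_sp^{-1/2}Z\Pi_k^s$.

Suppose this has been done for $s\le t$, and fix $j$. By property 2 and conditional independence, $H^0$ and the $W_k^s$ are independent side observations. The pilot and those with $k\ne j$ are also independent of $D_j$ given $B$. Their sum $H$ has precision $\Gamma_j^t$, and $H\approx H^0+\sum_{k\ne j,\,s\le t}V_k^s$.

For each $k\ne j$, replace the conditional law of $V_k^s$ by the Gaussian law in property 3. This costs $o(p)$ in KL divergence, and it makes $\mathcal V_t$ independent of $B$ given $(D_j,H)$. Therefore $I(B;\mathcal V_t\mid D_j,H)=o(p)$, and Lemma S1 applies with $X=(D_j,\mathcal V_t)$.

Write $A=A_j^{t+1}$, $M=M_j(\Gamma_j^t)$ and $\Delta=\Delta_j^{t+1}$. By (2.1), $M^{-1}=I_d+\Gamma^t+\Delta$. Let $V$ be any matrix in the record, with precision $\Delta_V$. Then $B^{\mathrm T}V\approx\Delta_V$ and $(H^t)^{\mathrm T}V\approx(I_d+\Gamma^t)\Delta_V$. Lemma S1(a) gives $A^{\mathrm T}V\approx\Delta_V$. For $N=AM^{-1}-H^t-B\Delta$, it follows that
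$$\begin{aligned}
B^{\mathrm T}N&\approx(I_d-M)M^{-1}-\Gamma^t-\Delta=0,\\
N^{\mathrm T}V&\approx(M^{-1}-I_d-\Gamma^t-\Delta)\Delta_V=0,\\
N^{\mathrm T}N&\approx N^{\mathrm T}AM^{-1}\approx\{M^{-1}-I_d-\Gamma^t-\Delta(I_d-M)\}M^{-1}=\Delta .
\end{aligned}$$
Restrict each matrix in the record to the range of its precision, which does not change its column space. Together with $B$, these matrices have a Gram matrix with a nonsingular limit. Hence the projection of $N$ onto their span is $\approx0$.

Given $(B,\mathcal V_t)$, the rest of $N$ is rotation invariant. By (F4), $AM^{-1}-H^t\approx W$ for a side observation $W$ with precision $\Delta$. The mean squared error $\epsilon_p$ of this approximation does not involve $\eta_{t+1}$. Choose $\eta_{t+1}$ so that $\epsilon_p/\eta_{t+1}^2\to0$. By convexity, the divergence in property 3 is at most $p\epsilon_p/(2\eta_{t+1}^2)=o(p)$.

Finally, redraw $W$ from its conditional law given $(B,\mathcal V_t,V_j^{t+1})$. This gives $W_j^{t+1}$ with all three properties. ∎

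The proof also shows that
$$A_j^{t+1}\approx(H^t+V_j^{t+1})M_j(\Gamma_j^t). \tag{S.4}$$

### S4. Proofs of Lemma 2 and Theorem 1

Let $\mathsf G(\mathcal E)$ be the group of rotations in $SO(p)$ that fix the subspace $\mathcal E$ pointwise. Let $\mathcal E$ be $\mathcal F$-measurable, and let $R$ be an independent Haar element of $\mathsf G(\mathcal E)$. We say that $U$ is *nearly isotropic off $\mathcal E$ given $\mathcal F$* if
$$E\,d_W\{\mathrm{law}(U\mid\mathcal F),\mathrm{law}(RU\mid\mathcal F)\}\to0 .$$

**Lemma S2.** *Let $\mathcal E$ be a $\mathcal C$-measurable subspace of bounded dimension. Let $U=(U_1,U_2)$ have boundedly many columns, with $\|U_2\|$ bounded. Suppose that the law of $(U,D)$ given $\mathcal C$ is $\mathsf G(\mathcal E)$-invariant. Suppose that the smallest singular value of $P_{\mathcal E}^\perp U_1$ exceeds a positive constant with probability tending to one. Let $S$ satisfy:*

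(i) *$I(D;S\mid\mathcal C)=o(p^2)$;*

(ii) *$I(U;S\mid D,\mathcal C)=o(p)$;*

(iii) *$P_{\mathcal L}U\approx0$ for every random subspace $\mathcal L\subset\mathcal E^\perp$ of dimension $o(p)$ that is conditionally independent of $U$ given $(D,S,\mathcal C)$.*

*Then $U_2$ is nearly isotropic off $\mathcal E+\mathrm{span}(U_1)$ given $(\mathcal C,S,U_1)$.*

*Proof.* Condition on $\mathcal C$ throughout. Choose an integer $k=o(p)$ with $I(D;S)/k=o(p)$. Let $U^1,\dots,U^k$ be conditionally independent copies of $U$ given $(D,S)$. Let $O$ be an independent Haar element of $\mathsf G(\mathcal E)$, and put $\omega=O^{-1}D$ and $w^l=O^{-1}U^l$.

By invariance, $O$ is independent of $(\omega,w^1)$. Hence
$$I(O;S,\omega)\le I(D;S),\qquad I(O;w^1\mid S,\omega)\le I(w^1;O,S\mid\omega)=I(U;S\mid D).$$
The $w^l$ are independent and identically distributed given $(O,S,\omega)$, so
$$I(O;S,w^1,\dots,w^k)\le I(D;S)+k\,I(U;S\mid D)=o(kp).$$
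Thus, given $(S,w^1,\dots,w^k)$, the law of $O$ has expected divergence $o(kp)$ from Haar measure.

Now reveal the images $U^l=Ow^l$ in the order $U_1^1,U_2^1,U_1^2,U_2^2,\dots$. Under Haar measure, $U_2^l$ given its predecessors is uniform on an orbit of $\mathsf G(\mathcal E_l)$, where
$$\mathcal E_l=\mathcal E+\mathrm{span}(U^1,\dots,U^{l-1},U_1^l).$$
By the chain rule, there is an $l$ for which the true conditional law of $U_2^l$ has expected divergence $o(p)$ from this uniform law. By (F3), their expected Wasserstein distance tends to zero.

Let $\mathcal E'=\mathcal E+\mathrm{span}(U_1^l)$. Apply (iii) to $\mathcal L=P_{\mathcal E}^\perp\mathrm{span}(U^1,\dots,U^{l-1})$. By the singular value assumption, $\mathcal L$ is asymptotically orthogonal to $\mathcal E'$, as well as to $U_2^l$. It follows that $P_{\mathcal E_l}U_2^l\approx P_{\mathcal E'}U_2^l$.

By (F4), the uniform laws on the orbits of $U_2^l$ under $\mathsf G(\mathcal E_l)$ and under $\mathsf G(\mathcal E')$ are then at expected distance $o(1)$. Convexity of $d_W$ lets us drop all conditioning except $(S,U_1^l)$. Since $(S,U^l)$ has the law of $(S,U)$, the lemma follows. ∎

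**Proof of Lemma 2.** Let $\mu_k^t$ be the message of node $k$ in round $t$, and let $\tau_t$ collect all messages through round $t$. Put $S_k^t=(\tau_{t-1},\mu_k^t)$. Let $\mathcal A_k^t$ be the set of values of $D_k$ that are consistent with $\tau_t$. This set is determined by $(H^0,S_k^t)$. Let $\mathcal E^t$ be the span of the record $\mathcal V_t$. We prove the following by induction on $t\le r$.

$(\mathrm P_t)$ For every $k$, $(B,A_k^{t+1})$ is nearly isotropic off $\mathcal E^t$ given $(\mathcal V_t,S_k^t)$.

Here $A_k^{r+1}=E(B\mid D_k,\mathcal V_r)$. Statement $(\mathrm P_0)$ holds by invariance.

**Step 1: from isotropy to information.** Assume $(\mathrm P_t)$ with $t<r$, and let $\epsilon_p\to0$ bound its Wasserstein errors. Condition on $\mathcal V_t$, and put $X_k=(B,V_k^{t+1})$. Given $(B,\mathcal V_{t+1})$, the data sets are independent with laws $P_k(\cdot\mid X_k)$.

The density of $P_k(\cdot\mid X_k)$ is proportional to the product of $K_k(D\mid B)$, the Gaussian density of $V_k^{t+1}$, and a factor free of $X_k$. By (C2) and the boundedness of $A_k^{t+1}$, the function $x\mapsto\log P_k(\mathcal A\mid x)$ is $L$-Lipschitz for every set $\mathcal A$ of positive probability, where $L=Cp/\eta_{t+1}^2$.

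The $\mathsf G(\mathcal E^t)$-orbit of $X_k$ is determined by boundedly many inner products. Discretizing them gives a label $J_k$ with entropy $O(\log p)$, and a point $x(J_k)$ within $1/p$ of that orbit. Define
$$Q_k=\int P_k\{\cdot\mid Rx(J_k)\}\,dR,\qquad \ell_k=E\log\frac{P_k(\mathcal A_k^t\mid X_k)}{Q_k(\mathcal A_k^t)}.$$
By Jensen's inequality and the Lipschitz bound,
$$\ell_k\le E\log P_k(\mathcal A_k^t\mid X_k)-E\log P_k(\mathcal A_k^t\mid RX_k)+L/p\le CL(\epsilon_p+1/p).$$
The last step uses $(\mathrm P_t)$. It applies because $V_k^{t+1}$ is an affine function of $A_k^{t+1}$, with offset in $\mathcal E^t$, plus independent isotropic noise. Since $\epsilon_p$ does not involve $\eta_{t+1}$, we can choose $\eta_{t+1}$ so that $\ell_k\le o(p)$.

Given $(B,\mathcal V_{t+1},D_j)$, a transcript has probability
$$1(D_j\in\mathcal A_j^t)\prod_{k\ne j}P_k(\mathcal A_k^t\mid X_k).$$
Replacing each $P_k$ by $Q_k$ gives another probability law on transcripts. That law depends only on $\mathcal V_t$, $D_j$ and the labels. Therefore
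$$I(B,\mathcal V_{t+1};\tau_t\mid\mathcal V_t,D_j)\le\sum_{k\ne j}\ell_k+O(\log p)=o(p). \tag{S.5}$$

**Step 2: from information to isotropy.** Fix $j$. We apply Lemma S2 with
$$\mathcal C=(\mathcal V_t,V_j^{t+1}),\qquad D=D_j,\qquad S=S_j^{t+1},\qquad U_2=(B,A_j^{t+2}).$$
Let $\mathcal E$ be the span of $\mathcal C$. Let $U_1$ consist of the $V_k^{t+1}$ with $k\ne j$, restricted to the ranges of their precisions. Lemma 1 gives the singular value condition. Condition (i) holds because $S$ has $o(p^2)$ bits. Condition (ii) follows from (S.5), since $\mu_j^{t+1}$ is a function of $(D,H^0,\tau_t)$ and $A_j^{t+2}$ is a function of $(D,\mathcal V_{t+1})$.

For (iii), note that $I(U;\mathcal L\mid D,\mathcal C)=o(p)$. We treat the three parts of $U$ in turn.

- Lemma S1(a) gives $P_{\mathcal L}B\approx P_{\mathcal L}A_j^{t+1}$. This is $\approx0$ by (S.4), because $\mathcal L\perp\mathcal E$.
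- For $k\ne j$, the Gaussian noise $\xi=W_k^{t+1}-B\Delta_k^{t+1}$ is independent of $(B,D,\mathcal C)$ and is generated from $(B,\mathcal V_{t+1})$. Thus $I(\xi;\mathcal L)=o(p)$. By (F2), $E\|P_{\mathcal L}\xi\|^2\le C\{I(\xi;\mathcal L)+o(p)\}/p\to0$. Hence $P_{\mathcal L}V_k^{t+1}\approx0$.
- Draw $\mathcal L'$ from the law of $\mathcal L$ given $(D,\mathcal V_{t+1})$, independently of $B$. By Jensen's inequality, $E\|P_{\mathcal L}A_j^{t+2}\|^2\le E\|P_{\mathcal L'}B\|^2$. Also, $I(B;\mathcal L'\mid D,\mathcal C)\le I(U_1;\mathcal L\mid D,\mathcal C)=o(p)$. The first argument then gives $P_{\mathcal L'}B\approx0$.

This proves $(\mathrm P_{t+1})$. At $t=r$, repeat Step 1 with $X_k=B$ and $L=Cp$, without conditioning on any data set. The result is $I(B;\tau_r\mid\mathcal V_r)=o(p)$. ∎

**Proof of Theorem 1.** First suppose that all the points visited are regular. Put $\widetilde B=H^r(I_d+\Gamma^r)^{-1}$ and $\rho=\mathrm{tr}\{(I_d+\Gamma^r)^{-1}\}$. The Gram limits from Lemma 1 give
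$$P_{\mathcal E^r}B\approx\widetilde B,\qquad\|\widetilde B\|^2\approx d-\rho,\qquad\|B-\widetilde B\|^2\approx\rho .$$
An estimate with projection $\widehat P$ has loss $2\|B-\widehat PB\|^2=2(d-\|\widehat PB\|^2)$. The risk of Algorithm 1 is therefore at most $2\rho+o(1)$. By equivariance, this holds uniformly in $B$.

Now let $\widehat P$ come from any protocol. Given $\mathcal V_r$, the matrix $P_{\mathcal E^r}^\perp B$ is rotation invariant. Lemma 2 and (F2) give $\widehat PP_{\mathcal E^r}^\perp B\approx0$. Hence $\|\widehat PB\|^2\le d-\rho+o_P(1)$, which is the lower bound.

For $\delta'>\delta$, monotonicity gives $\Gamma_j^t(\delta')\succeq\Gamma_j^t(\delta)+(\delta'-\delta)I_d$. Thus $\Gamma_j^t(\delta)$ is regular whenever $\delta>0$ is a continuity point of the monotone function $\delta\mapsto\mathrm{tr}M_j\{\Gamma_j^t(\delta)\}$. This excludes only countably many $\delta$.

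Finally, take any $\delta\ge0$. A stronger pilot can be degraded with shared randomness, so $\mathcal R_r(\delta)\ge\mathcal R_r(\delta')$ for $\delta'>\delta$. Let $\delta'$ decrease to $\delta$ through regular values, and use continuity from above of the $\Phi_j$. ∎

### S5. Proofs of Lemmas 3 and 4 and Theorem 2

Let $B$ have a density on $\mathbb B$ proportional to $e^{\ell}$, and let $\ell$ and $F:\mathbb B\to\mathbb R^{p\times d}$ be continuously differentiable. The divergence theorem for the field $P_B^\perp F$ gives
$$E\langle\nabla\ell,P_B^\perp F\rangle=(p-d)E\langle B,F\rangle-E\,\mathrm{tr}_h(dF). \tag{S.6}$$
Here $\mathrm{tr}_h(dF)$ is the trace of $\xi\mapsto P_B^\perp dF[\xi]$ over $\{\xi:B^{\mathrm T}\xi=0\}$. The first term on the right comes from differentiating $P_B^\perp$ in these directions. Tangent directions within $\mathrm{span}(B)$ contribute zero.

**Proof of Lemma 3.** Write $D=D_j$, $G=G_j$, $A=E(B\mid D)$, $M=M_j(0)$ and $Q=I_d-M$. Let $\mathcal L$ have dimension $o(p)$ and be independent of $B$ given $D$. Apply (S.6) to the posterior, with $F=P_{\mathcal L}(G-B)$. By (C4), $dF$ has bounded norm and rank $o(p)$. Dividing by $p$ gives
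$$P_{\mathcal L}(G-B)\approx0. \tag{S.7}$$
Let $\Pi$ be the projection onto the range of $Q$. Apply Lemma S2 with $\mathcal C=A\Pi$, $\mathcal E=\mathrm{span}(A\Pi)$, $U_1=B$, $U_2=G$ and $S=\mu$. Condition (i) is assumed, and the information in (ii) is zero. Condition (iii) follows from Lemma S1 and (S.7), since $A\approx A\Pi$. The Gram matrix of $P_{\mathcal E}^\perp B$ tends to $M\succ0$. With $\mathcal E'=\mathcal E+\mathrm{span}(B)$, we conclude that
$$E(G\mid B,\mathcal C,\mu)\approx E(P_{\mathcal E'}G\mid B,\mathcal C,\mu).$$
Now $B^{\mathrm T}G=0$, and (S.7) gives $A^{\mathrm T}G\approx Q$. The matrix $P_B^\perp AM^{-1}$ has the same limiting inner products with $B$ and $A$. After restricting $A$ to the range of $Q$, the Gram matrix of $(B,A)$ has a nonsingular limit. Hence $P_{\mathcal E'}G\approx P_B^\perp AM^{-1}$, whose Gram matrix tends to
$$M^{-1}(Q-Q^2)M^{-1}=M^{-1}-I_d=\Phi_j(0).$$
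Jensen's inequality completes the proof. ∎

**Proof of Lemma 4.** Fix $B$. Let $U_j$ have columns $(1-q_{j,l})^{-1/2}\widehat\beta_{j,l}$, chosen equivariantly, and set $U_j=0$ if $\widehat B_j$ has too small a rank. Write $U_j=Bc_j+\Xi_j$, with $B^{\mathrm T}\Xi_j=0$. By (C5), $c_jc_j^{\mathrm T}\approx\Phi_j(0)$ and $\Xi_j^{\mathrm T}\Xi_j\approx I$. The $U_j$ are bounded and independent, and their laws are invariant under orthogonal maps that fix $B$. Passing to subsequences, we may assume that $m$ is constant or that $m\to\infty$.

If $m$ is constant, concatenate the blocks as $U=Bc+\Xi$. Then $\Xi^{\mathrm T}\Xi\approx I$ and $U^{\mathrm T}U\approx I+c^{\mathrm T}c$. The leading eigenspace of $\widehat T=UU^{\mathrm T}$ is therefore asymptotically $\mathrm{span}(Uc^{\mathrm T})$. The claim follows from
$$\|B-Uc^{\mathrm T}(I_d+\Lambda_*)^{-1}\|^2\approx\mathrm{tr}\{(I_d+\Lambda_*)^{-1}\}.$$

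If $m\to\infty$, then $\|E\widehat T-B\Lambda_*B^{\mathrm T}\|=o(m)$. The bounded differences inequality gives $\|\widehat T-E\widehat T\|\le m^{3/4}$ with probability $1-o(1/m)$. On that event, the leading eigenspace is $\mathrm{span}(B+X)$, with $B^{\mathrm T}X=0$ and $\|X\|=o(1)$. Projecting the eigenvector equation onto the complement of $B$ gives
$$X=\sum_j\Xi_jc_j^{\mathrm T}\Lambda_*^{-1}+o(\|X\|).$$
The summands are independent and centered, and their second moments add to $\{1+o(1)\}\mathrm{tr}\Lambda_*^{-1}$. The loss is at most $2\|X\|^2$, which proves the bound. Rounding to a small enough negative power of $p$ has a negligible effect in both cases. ∎

**Proof of Theorem 2.** Lemma 4 gives the upper bound. For bounded $m$, the lower bound is Theorem 1. For $m\to\infty$, we use a van Trees argument (Gill and Levit (1995)).

First suppose that $0$ is regular for every local model. We may assume that the Bayes risk of the protocol tends to zero. Apply (S.6) to the posterior given the messages, with $F=\widehat PB\Lambda_*^{-1}$. Since $P_B^\perp\nabla\ell=p\sum_j\bar G_j$, we obtain
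$$E\Big\langle\sum_j\bar G_j\Lambda_*^{-1},\,P_B^\perp\widehat PB\Big\rangle=\{1+o(1)\}\mathrm{tr}\Lambda_*^{-1}.$$
Given $B$, the $\bar G_j$ are independent and centered. Lemma 3 holds for every sequence of messages and there are finitely many models, so it holds uniformly in $j$. Thus
$$E\Big\|\sum_j\bar G_j\Lambda_*^{-1}\Big\|^2\le\{1+o(1)\}\mathrm{tr}\Lambda_*^{-1}.$$
Since $\|P_B^\perp\widehat PB\|\le\|B-\widehat PB\|$, Cauchy–Schwarz shows that the risk is at least $\{2-o(1)\}\mathrm{tr}\Lambda_*^{-1}$.

In general, give each node a private side observation with precision $\epsilon I_d$, chosen to be regular for every model. This cannot increase the minimax risk. The augmented models satisfy (C1)–(C4), and $0$ is regular for them. They replace $\Phi_j(0)$ by $\Phi_j(\epsilon I_d)+\epsilon I_d$. Let $\epsilon$ decrease to zero. ∎

### S6. Regularity in Example 1

By Helly's theorem, pass to a subsequence along which $\mathrm{tr}M_{j,p}(0)\to\varphi(\alpha)$ for every $\alpha$. The function $\varphi$ is nonincreasing. Fix one of its continuity points $\alpha$, and pass to a further subsequence on which (C3) holds. Clearly $\mathrm{tr}M_j(0)\le\varphi(\alpha)$.

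By nonsingularity, there is a bounded function $g$ with $E\{\mathbf xg(Y)^{\mathrm T}\}=B$. Suppose that the node has $\lfloor(\alpha+a)p\rfloor$ observations, and let $V$ be the average of $\mathbf xg(Y)^{\mathrm T}$ over the additional ones. For each fixed bounded $C'$,
$$\mathrm{pr}(|\langle C',V-B\rangle|>\epsilon)\le2e^{-ca\epsilon^2p}.$$
Consider the posterior mean based on the first $\lfloor\alpha p\rfloor$ observations and a side observation with precision $\lambda I_d$. Evaluate it at $\lceil e^{2\lambda dp}\rceil$ independent pure-noise inputs $(\lambda/p)^{1/2}Z$. These inputs have squared Mahalanobis distance $\lambda dp$ from a true side observation.

As in Step 2 of Lemma S1, the best resulting candidate has expected loss at most $\mathrm{tr}M_j(0)+\epsilon+o(1)$. For small $\lambda$, a union bound shows that selecting a candidate with $V$ costs at most $4\epsilon+o(1)$. Hence $\varphi(\alpha+a)\le\mathrm{tr}M_j(0)$ for every $a>0$, and so $\varphi(\alpha)=\mathrm{tr}M_j(0)$. Since $M_{j,p}(0)\succeq M_j(0)-o(1)I_d$, the point $0$ is regular. ∎
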